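# Consistency of Bayes estimates for normal regression on arbitrary partitions: the critical moment is 2 + √6

Claude

*Autonomous unpublished manuscript*

Let Y = f(ξ) + ε, where ε is standard normal and the subjects are independent and identically distributed. A prior on f is formed by choosing a finite partition of the covariate space at random, and giving its cells independent standard normal heights. For nested dyadic partitions and a balanced design, Diaconis and Freedman proved $L_2$ consistency at every $f\in L_2$. We determine what happens when the partitions are arbitrary. Every such prior is almost surely $L_2$ consistent at every f in its support that has a moment of order $2+\sqrt6$. No conditions are needed on the partitions, their weights or the covariate law. The exponent cannot be lowered: for one prior with full support, and one f having all smaller moments, the posterior and the Bayes estimate go to infinity in $L_2$. The sharp exponent is found for every $L_q$ loss. Even ordinary selection among infinitely many binary covariates, with polynomially decaying inclusion probabilities, is inconsistent at a function having all moments of order below 4.

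*Keywords:* Bayes estimates; consistency; covariate selection; moment conditions; random partitions

## 1. Introduction

Suppose $Y_i=f(\xi_i)+\varepsilon_i$ for $i=1,\dots,n$, with independent $N(0,1)$ errors. A Bayesian entertains many theories about f. Each theory says that f is constant on the cells of some partition, and makes the constants independent $N(0,1)$ variables. The theories are given prior weights, and the posterior $\tilde\pi_n$ is computed. Does $\tilde\pi_n$ concentrate near f?

Distance will be measured by integrating over the whole population of covariates. A theory may fit the sample well and still have a large cell whose height was set by a few extreme responses. If there are many theories, the posterior can seek out such cells. The object of this paper is to find exactly how much integrability of f prevents the damage.

### 1.1. Nested theories, and others

Diaconis and Freedman (1998) take ξ to be a sequence of fair coin tosses. Their theory k says that f depends on the first k bits only. Their design is *balanced*: when $n=2^h$, each pattern for the first h bits occurs exactly once, and the later bits are filled in by coin tossing. Their Theorem 2.1 is as follows.

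**Theorem 1.1** (Diaconis and Freedman). *In that setting, let the theory weights be summable, with infinitely many positive. For every $f\in L_2$, the posterior mass of each $L_2$ ball around f tends to 1 almost surely.*

The weights are essentially arbitrary, and f has no more integrability than is needed to state the conclusion. What is special is the list of partitions. It is natural to ask whether that can be arbitrary too.

For independent and identically distributed (i.i.d.) subjects, it can, at a price. The condition $f\in L_2$ has to be replaced by $f\in L_{2+\sqrt6}$; no smaller exponent will do. The loss is not due to the change of design, because nested partitions remain consistent in probability throughout $L_2$ under i.i.d. sampling, given the support condition. Nor is some loss confined to contrived priors. Keep the balanced design, and merely allow a theory to name any finite set of bits. With polynomially decaying weights on the bits, Theorem 1.1 then fails at a function lying in $L_r$ for every $r<4$.

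### 1.2. Why 2 + √6?

Here is a heuristic account; proofs come later. A function on the edge of $L_p$ can have a spike of height A on a set of measure $A^{-p}$. Suppose it also takes each of the values $1,\dots,K$ on a set of measure b, with K much smaller than A. Call these sets layers. Consider theories in which one cell consists of the spike and about half of each layer. If there are enough ways to choose the halves, some theories will have no subjects from the layers in this cell. The cell can then sit at height A without contradicting any observation.

Would the posterior rather lower the cell? That spoils the fit on the spike, at a cost of order $nA^{2-p}$ in log likelihood. In return, the cell can accept subjects from the layers, so more theories agree with the data. But a cell has only one height, and can serve only a bounded number of layers at once. The return is therefore of order $nb$, however large K may be. So the cell stays up if b is a small multiple of $A^{2-p}$.

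The moment condition allows $bK^{p+1}\approx1$. The squared error is then about

$$A^2Kb\approx A^{\,4-p+(p-2)/(p+1)},$$

which is large exactly when $p^2-4p-2<0$, that is, $p<2+\sqrt6$.

The main task is to show that no prior can do worse. This is done by adding new subjects to a cell that has too few. The theory in question keeps a controlled share of its posterior weight, whatever its competitors are. Exchangeability then shows that the original shortage had small posterior probability. The resulting inequality, Lemma 4.1, involves neither the number of theories nor their weights.

### 1.3. Literature review

The basic consistency argument is due to Schwartz (1965). For densities, Barron *et al.* (1999) show that support conditions alone do not give strong consistency. Coram and Lalley (2006) treat binary regression with randomly placed steps on the line; there the functions are bounded, so the present issue does not arise.

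For normal regression, much of the theory uses distances that ignore large errors away from the sample, or cap them. Ghosal and van der Vaart (2007) use the empirical norm, as do Ročková and van der Pas (2020) for trees with normal heights. Choi and Schervish (2007) obtain convergence in measure for random covariates, under conditions on the prior.

Results in the integrated $L_2$ norm are available for uniformly bounded priors (Huang 2004), and for Gaussian process and series priors under smoothness conditions (van der Vaart and van Zanten 2011; Xie *et al.* 2019). Rosa (2025) substantially weakens the smoothness conditions, using matrix concentration for a given basis. These papers give rates, which we do not. However, their methods need control of the complexity of the prior. To our knowledge, Theorem 2.1 below is new even for bounded f. The frequentist theory of data-dependent partitions likewise uses combinatorial bounds on the partitions, together with boundedness or truncation; see Nobel (1996) and Györfi *et al.* (2002, Chapter 13).

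Several tools are borrowed. Lemma 3.2 is Schwartz's argument with a residual test. Averaging over very fine theories to produce a mixture distribution is the mechanism in Diaconis and Freedman (1993) and Barron *et al.* (1999), and it reappears in Section 6. The insertion of subjects in Section 4 is in the spirit of the Peierls argument in statistical mechanics and the Mecke formula for Poisson processes. The treatment of nested partitions follows the approach of Stone (1977) to local averages.

## 2. The formal set-up

Let μ be a probability on a measurable covariate space, and write $\|g\|_q=(\int|g|^q\,d\mu)^{1/q}$ for $q>0$. The covariates $\xi_i$ are i.i.d. with law μ, except where the balanced design is mentioned. The responses are $Y_i=f(\xi_i)+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the covariates. Throughout, n is the number of subjects, and P and E refer to the true f.

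There are countably many theories k. Theory k is a finite measurable partition of the covariate space. Under $\pi_k$, the regression function is constant on each cell, and these *heights* are independent $N(0,1)$. A *partition prior* is

$$\pi=\sum_k w_k\pi_k\Big/\sum_k w_k,\qquad w_k>0,\quad \sum_k w_k<\infty. \tag{2.1}$$

It does not depend on n or on the data. Say that f is *in the support* of π if $\pi\{g:\|g-f\|_2<\delta\}>0$ for all $\delta>0$. The prior has *full support* if this holds for every $f\in L_2$. The *Bayes estimate* is the posterior mean, $\hat f_n(x)=\int g(x)\,\tilde\pi_n(dg)$.

For $q>0$, let $p(q)$ be the positive root of

$$p=q+2+q/p. \tag{2.2}$$

Thus $p(q)>q+2$, $p(1)=(3+\sqrt{13})/2$, and $p(2)=2+\sqrt6$.

**Theorem 2.1.** *Fix $q>0$. Let μ be any covariate law and π any partition prior. If f is in the support of π and $f\in L_{p(q)}$, then*

$$\int\|g-f\|_q^q\,\tilde\pi_n(dg)\to0\quad\text{almost surely}.$$

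*In particular, π is $L_q$ consistent at f; and if $q\ge1$, then $\|\hat f_n-f\|_q\to0$ almost surely.*

**Theorem 2.2.** *Fix $q>0$, and let μ be coin-tossing measure. There are a function $f\ge0$, lying in $L_r$ for every $r<p(q)$, and a partition prior with full support, each of whose theories involves finitely many bits, such that almost surely*

$$\tilde\pi_n\{g:\|g\|_q\le R\}\to0\quad\text{for every }R<\infty.$$

*If $q\ge1$, then also $\|\hat f_n\|_q\to\infty$ almost surely.*

The function in Theorem 2.2 belongs to both $L_q$ and $L_2$, and the divergence is along the full sequence of sample sizes. Nested partitions behave differently.

**Proposition 2.1.** *Suppose the theories are indexed by $k=0,1,\dots$, and each partition refines the one before. For any μ, and any $f\in L_2$ in the support of π, $\int\|g-f\|_2^2\,\tilde\pi_n(dg)\to0$ in probability.*

The last theorem concerns covariate selection on coin-tossing space. For each finite set S of positive integers, theory S says that f depends only on the bits in S. Suppose the weights sum to 1, and that for some positive constants $c_0$ and γ,

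$$w_S\ge c_0\prod_{i\in S}(i+1)^{-\gamma}\quad\text{for all }S. \tag{2.3}$$

For instance, the bits may be included independently, bit i with probability $1/(i+1)^2$.

**Theorem 2.3.** *There is a function f on coin-tossing space, lying in $L_r$ for every $r<4$, with the following property. For every prior satisfying (2.3), under either the i.i.d. or the balanced design, almost surely*

$$\liminf_{n\to\infty}\tilde\pi_n\{g:\|g\|_2\le R\}=0\quad\text{for every }R<\infty.$$

Theorem 2.1 and Proposition 2.1 are proved in Sections 3–5, Theorem 2.2 in Section 6, and Theorem 2.3 in Section 7.

## 3. Proofs: the preliminaries

Let φ be the standard normal density. For a set B, let $N_B$ be the number of $i\le n$ with $\xi_i\in B$, and put

$$m_B=\frac1{1+N_B}\sum_{\xi_i\in B}Y_i.$$

Write $W_k$ for the posterior probability of theory k; this is a symmetric function of the subjects. Given theory k and the data, the heights are independent, and the height of cell c is $N\big(m_c,1/(1+N_c)\big)$.

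The likelihood ratio is $L_n(g)=\prod_{i\le n}\varphi(Y_i-g(\xi_i))/\varphi(\varepsilon_i)$. Its integral against $\pi_k$ is the product of $\Lambda_n(c)$ over the cells, where

$$\Lambda_n(B)=\int\prod_{\xi_i\in B}\frac{\varphi(Y_i-\theta)}{\varphi(\varepsilon_i)}\,\varphi(\theta)\,d\theta .$$

Completing the square gives

$$2\log\Lambda_n(B)=\sum_{\xi_i\in B}(\varepsilon_i^2-Y_i^2)+(1+N_B)m_B^2-\log(1+N_B).$$

Two consequences will be used. First, if $f\in L_2$ and B is fixed, the strong law gives

$$\frac1n\log\Lambda_n(B)\to-J(B)\ \text{ almost surely},\qquad J(B)=\tfrac12\min_\theta\int_B(f-\theta)^2\,d\mu. \tag{3.1}$$

Second, if $f(\xi_i)=v$ for all the subjects in B, then

$$\Lambda_n(B)=\frac{e^{-v^2/2}}{\sqrt{1+N_B}}\exp\left\{\frac{(\sum_{\xi_i\in B}\varepsilon_i-v)^2}{2(1+N_B)}\right\}\ge\frac{e^{-v^2/2}}{\sqrt{1+N_B}}. \tag{3.2}$$

We also need the identity

$$\int\sqrt{\varphi(y-u)\varphi(y-v)}\,dy=e^{-(u-v)^2/8}. \tag{3.3}$$

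Convergence in measure is easy to obtain. Define

$$\Delta(g,f)=\int\big(1-e^{-(g-f)^2/4}\big)\,d\mu,\qquad T_n=\frac{\sqrt2}{n}\sum_{i\le n}e^{-(Y_i-f(\xi_i))^2/2}.$$

**Lemma 3.1.** *Fix $\delta>0$. Under either design, $P\{T_n\le1-\delta/2\}\le e^{-n\delta^2/4}$. If $\Delta(g,f)\ge\delta$, then*

$$E\big[L_n(g)\,1\{T_n>1-\delta/2\}\big]\le e^{-n\delta^2/4}.$$

*Proof.* When the regression function is g, the mean of $T_n$ is $1-\Delta(g,f)$. Moreover, $T_n$ is an average of independent variables in $[0,\sqrt2]$. Apply Hoeffding's inequality under f and under g. □

**Lemma 3.2.** *If f is in the support of π, then $\int\Delta(g,f)\,\tilde\pi_n(dg)\to0$ almost surely.*

*Proof.* Fix $\delta>0$. By Lemma 3.1, Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\int_{\{\Delta(g,f)\ge\delta\}}L_n\,d\pi\le e^{-n\delta^2/8}\quad\text{for all large }n.$$

Let π′ be π conditioned on $\|g-f\|_2<\delta/4$. By Jensen's inequality and the strong law, almost surely

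$$\liminf_n\frac1n\log\int L_n\,d\pi\ \ge\ -\tfrac12\int\|g-f\|_2^2\,\pi'(dg)\ \ge\ -\delta^2/32.$$

So $\tilde\pi_n\{\Delta(g,f)\ge\delta\}\to0$. Finally, $0\le\Delta\le1$. □

What remains for Theorem 2.1 is uniform integrability. The next bound will be the starting point. The number $m_c$ is the average of 0 and the $N_c$ responses in c. For $\beta\ge1$ and $M>0$, apply Jensen's inequality to $y\mapsto(y-M/2)_+^\beta$, to get

$$(1+N_c)\,m_c^\beta\le2^\beta\sum_{\xi_i\in c}(Y_i-M/2)_+^\beta\qquad\text{when }m_c>M. \tag{3.4}$$

## 4. Estimating the number of starved cells

The left side of (3.4) weights a cell by its number of subjects, whereas we must weight it by its measure. This section controls the cells for which these are badly out of line. It needs no moment or support condition.

For each integer j, the *jth layer* is $E_j=\{x:j\le f(x)<j+1\}$. A *piece* of theory k is a set $c\cap E_j$, where c is one of its cells. Let $\kappa=2e^5$.

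**Definition 4.1.** *Let t be a positive integer. The piece $c\cap E_j$ is t-large if $n\mu(c\cap E_j)\ge\kappa t$. It is t-starved if it is t-large and*

$$|j|+1\le|m_c|,\qquad(1+N_c)\,m_c^2\le t. \tag{4.1}$$

*A cell is t-starved if it contains a t-starved piece. Let $B_t(k)$ be the number of t-starved cells in theory k.*

Being t-large does not depend on the data. Also, (4.1) forces $|m_c|\ge1$, so $N_c<t$.

**Lemma 4.1.** *For every partition prior, every measurable f, and all positive integers n, t and r,*

$$E\sum_kW_k\binom{B_t(k)}r\le\binom nr e^{-rt}.$$

In other words, the factorial moments are at most those of a binomial variable with parameters n and $e^{-t}$.

*Proof.* Each theory has at most n pieces that are t-large. Number them $1,2,\dots$ without reference to the data. Fix $I\subset\{1,\dots,n\}$ with r elements. Let $G_k$ be the event that the pieces of theory k with numbers in I exist, lie in different cells, and are all t-starved. Summing over I, it is enough to prove

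$$E\sum_kW_k1_{G_k}\le e^{-rt}. \tag{4.2}$$

Terms with $G_k$ empty may be ignored. For the others, call the r pieces $F_{k1},\dots,F_{kr}$.

Draw rt further subjects from the true model, in r blocks of size t. Let $W_k'$ be the posterior probability of theory k given all $n+rt$ subjects. Let $G_k'$ be the event that $G_k$ holds for the original subjects and, for each $u\le r$, all the covariates in block u fall in $F_{ku}$. We bound

$$\Xi=E\sum_kW_k'1_{G_k'}$$

from both sides.

*The upper bound.* Permute the $n+rt$ subjects at random. This changes neither their joint law nor the $W_k'$. If $G_k'$ holds for some ordering, then each $F_{ku}$ contains at most 2t subjects in all. In that case, the chance that a random ordering fills the last rt places from the required pieces is at most

$$\frac{(2t)^{rt}}{(n+rt)(n+rt-1)\cdots(n+1)}\le(2t/n)^{rt}.$$

Since $\sum_kW_k'=1$,

$$\Xi\le(2t/n)^{rt}. \tag{4.3}$$

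*The lower bound.* Condition on the original data and on the new covariates. Let τ be the true density of the vector y of new responses. Let $\rho_l$ be its posterior predictive density under theory l, and let $\rho=\sum_lW_l\rho_l$. By Bayes' rule, $W_k'=W_k\rho_k(y)/\rho(y)$. Since $\int\rho=1$, the Cauchy–Schwarz inequality gives

$$\int W_k'\,\tau\,dy=W_k\int\frac{\tau\rho_k}{\rho}\,dy\ \ge\ W_k\Big(\int\sqrt{\tau\rho_k}\,dy\Big)^2. \tag{4.4}$$

The factor multiplying $W_k$ no longer involves the competing theories.

Suppose $G_k'$ holds; this is decided by the variables on which we conditioned. The blocks lie in different cells of theory k, so τ and $\rho_k$ both factor over the blocks. Consider one block, with covariates $x_1,\dots,x_t$ in $c\cap E_j$. For $\theta\in[j,j+1]$, (4.1) gives $|\theta-m_c|\le2|m_c|$. So the posterior density of the height of c is at least $(2\pi)^{-1/2}e^{-2t}$ on that interval. The predictive density for the block is therefore at least

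$$(2\pi)^{-1/2}e^{-2t}\int_j^{j+1}\prod_{i=1}^t\varphi(y_i-\theta)\,d\theta.$$

Here $|f(x_i)-\theta|\le1$. By concavity of the square root and (3.3), the block contributes to the squared integral in (4.4) a factor of at least

$$(2\pi)^{-1/2}e^{-2t}e^{-t/4}\ge e^{-4t}.$$

The new covariates fall in the required pieces with probability at least $(\kappa t/n)^{rt}$. Hence

$$\Xi\ge(\kappa t/n)^{rt}\,e^{-4rt}\,E\sum_kW_k1_{G_k}. \tag{4.5}$$

Because $2e^4/\kappa=e^{-1}$, (4.3) and (4.5) prove (4.2). □

Let $\bar B_t=\sum_kW_kB_t(k)$. The dependence on n is suppressed.

**Corollary 4.1.** *Fix $a>0$ and $T\ge1$. Almost surely,*

$$\limsup_{n\to\infty}\frac1n\sum_{t\ge T}t^a\bar B_t\le2\sum_{t\ge T}t^ae^{-t}.$$

*Proof.* Sum Lemma 4.1 over r and use Jensen's inequality:

$$E\,2^{\bar B_t}\le(1+e^{-t})^n\le\exp(ne^{-t}).$$

So $P\{\bar B_t>2ne^{-t}+3\log n\}\le n^{-2}$. By Borel–Cantelli, almost surely, for all large n,

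$$\bar B_t\le2ne^{-t}+3\log n\quad\text{for all }t\le4\log n.$$

The terms $3\log n$ contribute $O((\log n)^{a+2}/n)$ in all.

For the remaining t, the case $r=1$ of the lemma shows that $n^{-1}\sum_{t>4\log n}t^a\bar B_t$ has expectation $O(n^{-3})$. So it tends to 0 almost surely. □

## 5. Estimating the tails of the posterior

The tails of f play two roles, corresponding to the layers and the spike in Section 1.2. The next result gives each its own exponent.

**Proposition 5.1.** *Let $0<q<\alpha$ and $\beta=q+2+q/\alpha$. Suppose $f\in L_\alpha$ and $f_+\in L_\beta$. For any partition prior, almost surely,*

$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\iint g_+^q\,1\{g>M\}\,d\mu\,\tilde\pi_n(dg)=0.$$

*Proof.* Take an integer $M\ge1$ so large that $m^{q/\alpha}+2\le m$ for all $m\ge M$. Fix a theory k, and a cell c with $m=m_c>M$. Split c into

$$c'=c\cap\{|f|\ge m^{q/\alpha}\}\quad\text{and}\quad c''=c\setminus c'.$$

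On c′ we have $m^q\le|f|^\alpha$ and $|f|\ge M^{q/\alpha}$.

The set c″ meets at most $4m^{q/\alpha}$ layers, each with $|j|+1\le m$. Let z be the largest value of $n\mu(c\cap E_j)$ among these layers, or 0 if there are none. Then

$$n\,m^q\mu(c'')\le4m^{\beta-2}z. \tag{5.1}$$

*The case $z\le2\kappa(1+N_c)m^2$.* The right side of (5.1) is at most $8\kappa(1+N_c)m^\beta$, to which (3.4) applies.

*The case $z>2\kappa(1+N_c)m^2$.* Let $t=\lfloor z/\kappa\rfloor$. Then

$$t\ge z/(2\kappa)>(1+N_c)m^2\ge M^2.$$

So c is t-starved, and the right side of (5.1) is at most $8\kappa t^{\beta/2}$.

Sum over the cells and average over the theories:

$$\sum_kW_k\sum_{c:\,m_c>M}m_c^q\,\mu(c)\le\int_{\{|f|\ge M^{q/\alpha}\}}|f|^\alpha\,d\mu+\frac{8\kappa2^\beta}n\sum_{i\le n}(Y_i-M/2)_+^\beta+\frac{8\kappa}n\sum_{t\ge M^2}t^{\beta/2}\bar B_t.$$

Let $n\to\infty$, using the strong law for the second term and Corollary 4.1 for the third. Then let $M\to\infty$. All three terms vanish.

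It remains to pass from the $m_c$ to the heights. Given the theory, the height of c has the form $g=m_c+\sigma\zeta$, with $\sigma\le1$ and ζ standard normal. Thus

$$g_+^q\,1\{g>2M\}\le2^q\big[(m_c)_+^q\,1\{m_c>M\}+|\zeta|^q\,1\{|\zeta|>M\}\big]. \tag{5.2}$$

The mean of the last term does not depend on the data, and tends to 0 as $M\to\infty$. □

*Proof of Theorem 2.1.* For any M,

$$|g-f|^q\le\min\{|g-f|,2M\}^q+2^q|g|^q\,1\{|g|>M\}+2^q|f|^q\,1\{|f|>M\}. \tag{5.3}$$

Integrate against μ and $\tilde\pi_n$. For fixed M, the first term tends to 0 by Lemma 3.2. Take $\alpha=p(q)$ in Proposition 5.1; then $\beta=p(q)$, by (2.2). By symmetry the proposition applies to both tails of g. So the other two terms in (5.3) vanish as $n\to\infty$ and then $M\to\infty$. The assertion about $\hat f_n$ follows by Jensen's inequality. □

*Proof of Proposition 2.1.* Let $D_i$ be the supremum of $\mu(c)/(1+N_c)$ over all cells, in all theories, that contain $\xi_i$. By (3.4) and its mirror image, for every theory,

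$$\sum_{c:\,|m_c|>M}m_c^2\,\mu(c)\le4\sum_{i\le n}(|Y_i|-M/2)_+^2\,D_i. \tag{5.4}$$

Condition on subject i. The cells containing $\xi_i$ form a chain. So membership of the other subjects in these cells can be represented by $n-1$ independent uniform variables, a subject being in c when its variable is below $\mu(c)$. Let $U_1<\dots<U_{n-1}$ be the order statistics, and $U_n=1$.

If $N_c=l$, then $\mu(c)\le U_l$. Hence $D_i\le\max_lU_l/l$. The spacings are exchangeable, so $U_l/l$ is a reversed martingale. By Doob's inequality, the conditional mean of $D_i$ is at most $2(EU_1^2)^{1/2}\le3/n$.

The right side of (5.4) therefore has expectation at most $12\,E(|Y_1|-M/2)_+^2$, which tends to 0 as $M\to\infty$. Now use (5.2), (5.3) and Lemma 3.2 as before. □

## 6. An example at the critical exponent

This section proves Theorem 2.2. Fix q and write $p=p(q)$.

### 6.1. The function and the theories

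For integers $s\ge s_0$, let $A_s=2^{s^2}$ and $K_s=\lceil A_s^{q/p}\rceil$. Let $a_s$ be the integer power of 2 with $2^s\le a_sA_s^p<2^{s+1}$, and let $b_s=a_sA_s^2/128$. By (2.2),

$$a_sA_s^p\asymp b_sK_s^{p+1}\asymp b_sK_sA_s^q\asymp2^s, \tag{6.1}$$

where the implied constants depend only on q. Take $s_0$ so large that $\sum_s(a_s+K_sb_s)<1$, and that $K_s\ge5$ for all $s\ge s_0$.

Choose disjoint sets $U_s$ and $V_{sj}$, for $s\ge s_0$ and $1\le j\le K_s$, with

$$\mu(U_s)=a_s,\qquad\mu(V_{sj})=b_s.$$

These numbers are dyadic rationals, so each set can be taken to depend on finitely many bits. Put $V_s=\bigcup_jV_{sj}$, and let $O_s$ be the complement of $\bigcup_{u\le s}(U_u\cup V_u)$. Define

$$f=A_s\text{ on }U_s,\qquad f=j\text{ on }V_{sj},\qquad f=0\text{ elsewhere}.$$

By (6.1), $\int f^r\,d\mu\le\text{const.}\sum_s2^s(A_s^{r-p}+K_s^{r-p})$. This is finite for every $r<p$.

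The theories come in families. Family s has a resolution $d_s$, to be chosen last. It will be so large that the sets with index at most s depend only on the first $d_s$ bits. An *atom* is a set obtained by fixing those bits. For each union H of atoms in $V_s$, there is a theory whose cells are

- the set $U_s\cup H$;
- the sets $V_{sj}\setminus H$, for $j\le K_s$;
- the sets $U_u$ and $V_{uj}$, for $u<s$;
- the set $O_s$.

An empty cell may be given a dummy height. Let $\Pi_s$ be the average of the corresponding priors over all H. Thus, under $\Pi_s$, each atom of $V_s$ is put into H by the toss of a coin.

### 6.2. The posterior within a family

Let θ be the height of $U_s\cup H$, and $\eta_j$ the height of $V_{sj}\setminus H$. Suppose the subjects lie in different atoms. Averaging over H then gives a finite-dimensional model:

$$Y\sim N(\theta,1)\ \text{ on }U_s,\qquad Y\sim\tfrac12N(\theta,1)+\tfrac12N(\eta_j,1)\ \text{ on }V_{sj}, \tag{6.2}$$

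with independent $N(0,1)$ priors on the parameters. For any data, let $Q_{sn}$ be the posterior probability of $\{\theta\le A_s/2\}$ computed from (6.2). It does not involve $d_s$.

**Lemma 6.1.** *For each s, $Q_{sn}\to0$ almost surely.*

*Proof.* Drop the subscript s. Define

$$\ell(\theta,\eta;x,y)=\begin{cases}\log\dfrac{\varphi(y-\theta)}{\varphi(y-A)}&x\in U,\\[2ex]\log\dfrac{\varphi(y-\theta)+\varphi(y-\eta_j)}{\varphi(y-j)}&x\in V_j,\\[2ex]0&\text{otherwise}.\end{cases}$$

The posterior in (6.2) is proportional to the prior times $\exp\sum_i\ell(\theta,\eta;\xi_i,Y_i)$. The normalizing constant is at least $\Lambda_n(U)\prod_j\Lambda_n(V_j)$, which is $e^{o(n)}$ by (3.1).

Set $\varphi(\pm\infty)=0$. As a function of $(\theta,\eta)$ with values in $[-\infty,\infty)$, ℓ is continuous on the compact set $F=[-\infty,A/2]\times[-\infty,\infty]^K$. It is bounded above by the integrable function $\log2+(y-f(x))^2/2$. The argument of Wald (1949) gives

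$$\limsup_n\ \sup_F\frac1n\sum_{i\le n}\ell(\theta,\eta;\xi_i,Y_i)\le\sup_FE\ell\quad\text{almost surely}.$$

Indeed, given a number exceeding $\sup_FE\ell$, monotone convergence provides a neighbourhood of each point on which the expected supremum of ℓ is below that number. Take a finite subcover and apply the strong law.

To bound $E\ell$, use Jensen's inequality, $\sqrt{u+v}\le\sqrt u+\sqrt v$, and (3.3):

$$E(\ell\mid\xi\in V_j)\le2\log E(e^{\ell/2}\mid\xi\in V_j)\le2\log\big(e^{-(\theta-j)^2/8}+1\big)\le2e^{-(\theta-j)^2/8}.$$

Whatever θ and K may be, $\sum_je^{-(\theta-j)^2/8}\le1+\sqrt{8\pi}<7$. On F, we also have $E(\ell\mid\xi\in U)\le-A^2/8$. So

$$\sup_FE\ell\le-aA^2/8+14b=-2b<0.$$

The unnormalized mass of F is therefore exponentially small. □

### 6.3. Comparing the families

Let $Z_{sn}=\int L_n\,d\Pi_s$. We need bounds that are free of $d_s$.

As functions of n, both $Z_{sn}$ and $Z_{sn}/\Lambda_n(O_s)$ are mixtures of likelihood ratios. For the second, replace g by f on $O_s$. They are therefore non-negative martingales with mean 1. Each is almost surely bounded, and each ever exceeds $2^s$ with probability at most $2^{-s}$. Consequently, however the $d_s$ are fixed, almost surely, for all large s,

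$$Z_{sn}\le2^s\min\{1,\Lambda_n(O_s)\}\quad\text{for all }n. \tag{6.3}$$

Under $\Pi_s$, the chance that H contains no subject is at least $2^{-N_{V_s}}$. So $Z_{sn}\ge Z^-_{sn}$, where $Z^-_{sn}$ is $2^{-N_{V_s}}$ times the integrated likelihood ratio of the theory with H empty. This is positive, and does not involve $d_s$. By (3.1),

$$\frac1n\log Z^-_{sn}\to-J(O_s)-\mu(V_s)\log2\quad\text{almost surely}. \tag{6.4}$$

**Lemma 6.2.** *For each s, $\Lambda_n(O_s)/Z^-_{s+1,n}\to0$ and $Z_{sn}/Z_{s+1,n}\to0$ almost surely.*

*Proof.* The set $O_s$ contains the disjoint sets $O_{s+1}$ and $V_{s+1}$. So $J(O_s)\ge J(O_{s+1})+J(V_{s+1})$. Since $K_{s+1}\ge5$,

$$J(V_{s+1})=\mu(V_{s+1})\,(K_{s+1}^2-1)/24>\mu(V_{s+1})\log2.$$

The first claim follows from (3.1) and (6.4). The second follows because $Z_{sn}/\Lambda_n(O_s)$ is almost surely bounded. □

### 6.4. Choosing the weights

For $s=s_0,s_0+1,\dots$ in turn, make the following choices. When $s=s_0$, do only (a), and set $v_{s_0}=1$. Each displayed statement is to hold with probability at least $1-2^{-s}$.

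(a) By Lemma 6.1, choose $n_s$, larger than all sample sizes chosen so far, such that

$$Q_{sn}\le2^{-s}\quad\text{for all }n\ge n_s.$$

(b) Choose a weight $0<v_s\le2^{-s}$ such that

$$4^sv_s\le Z^-_{s_0,n}\quad\text{for all }n<n_s.$$

(c) By Lemma 6.2, choose $n'_{s-1}$ such that

$$4^sv_{s-1}\Lambda_n(O_{s-1})\le v_sZ^-_{sn}\quad\text{for all }n\ge n'_{s-1}.$$

None of this involves the resolutions. Now take $d_s$ so large that the first $n'_s$ subjects lie in different atoms with probability at least $1-2^{-s}$, and that $V_s$ has at least $2n'_s+s$ atoms. By Borel–Cantelli, almost surely, all these events occur for all large s.

To get full support, add the theories $\pi_k$ of Theorem 1.1. Let $Z_n=\sum_sv_sZ_{sn}$. The limit in (6.4) tends to 0 as $s\to\infty$, so $\liminf n^{-1}\log Z_n\ge0$. On the other hand, f is not a function of finitely many bits. By (3.1), $\int L_n\,d\pi_k$ decays exponentially for each k. Hence the ratio $R_{kn}=\int L_n\,d\pi_k/Z_n$ tends to 0 almost surely.

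Choose $0<w_k\le2^{-k}$ with $P\{w_k\sup_nR_{kn}>2^{-k}\}\le2^{-k}$. The prior is

$$\pi\propto\sum_sv_s\Pi_s+\sum_kw_k\pi_k.$$

This is a partition prior with full support. By Borel–Cantelli and dominated convergence, $\sum_kw_kR_{kn}\to0$ almost surely. So the added theories have vanishing posterior mass.

*Proof of Theorem 2.2.* Call family s *active* at n if $n_s\le n<n'_s$. By (a), $n_u>n'_s$ for $u\ge s+2$, so at most two families are active at once. Their indices tend to infinity with n.

Almost surely, for all large s, family s has posterior mass at most $2^{-s}$ whenever it is inactive. For $n<n_s$, use (6.3) and (b) to compare it with family $s_0$. For $n\ge n'_s$, use (6.3) and (c) to compare it with family $s+1$. By Lemma 6.2, the mass of each fixed family tends to 0. Dominated convergence shows that the total mass of the active families tends to 1.

Let n be large, and condition the posterior on an active family s. The subjects lie in different atoms, so $\theta>A_s/2$ with probability at least $1-2^{-s}$. At least half the atoms of $V_s$ contain no subject. These still enter H by fair coin tosses, independently of θ. So with probability tending to 1, we have $\mu(H)\ge\mu(V_s)/5$ and

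$$\|g\|_q^q\ge(A_s/2)^qK_sb_s/5\asymp2^s,$$

by (6.1). This proves the first assertion.

Now let $q\ge1$. For large n, some active family s has posterior mass at least 1/3. At each x in an unoccupied atom of $V_s$,

$$\int g_+(x)\,\tilde\pi_n(dg)\ge\tfrac13\cdot\tfrac12\cdot\tfrac12\cdot\tfrac12A_s.$$

By (6.1), the posterior mean of $g_+$ goes to infinity in $L_q$.

For the negative part, apply Proposition 5.1 to −f, with any α between q and p. This is permitted because $(-f)_+=0$. It shows that $\int\|g_-\|_q^q\,\tilde\pi_n(dg)$ stays bounded. By Jensen's inequality, the posterior mean of $g_-$ is bounded in $L_q$. Therefore $\|\hat f_n\|_q\to\infty$. □

## 7. Selecting the covariates

The prior in Section 6 was tailored to f. In Theorem 2.3 it is not. The posterior will use irrelevant bits to give one large response a cell to itself, and that cell will have measure about $n^{-1/2}$ or more, rather than $n^{-1}$.

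Choose even integers $6\le h_1<h_2<\cdots$. With new notation, put

$$n_s=2^{h_s},\qquad A_s=n_s^{1/4}(\log n_s)^3.$$

Let $h_s$ grow so fast that $\log n_s\ge\max\{n_{s-1},A_{s-1}\}$. Let $C_s$ be the set of sequences whose first $h_s$ bits are 0. Define $f=A_s$ on $C_s\setminus C_{s+1}$, and $f=0$ elsewhere. Then $\int f^r\,d\mu\le\sum_sA_s^r/n_s<\infty$ for $r<4$.

At stage s, abbreviate

$$n=n_s,\qquad A=A_s,\qquad\lambda=\log n,\qquad\Gamma=\lambda^4\sqrt n.$$

Thus $A^2=\lambda^6\sqrt n$. By Borel–Cantelli, almost surely, at all large stages no subject lies in $C_{s+1}$ and all $|\varepsilon_i|\le\lambda$.

Call a stage *special* if exactly one subject lies in $C_s$. In the balanced design, every stage is special. In the i.i.d. design, consider the events that exactly one of the subjects $n_{s-1}+1,\dots,n_s$ lies in $C_s$. They are independent, with probabilities tending to $1/e$. The first $n_{s-1}$ subjects eventually avoid $C_s$. So almost surely there are infinitely many special stages.

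At a large special stage, call the subject in $C_s$ the *outlier*. Its response $Y_*$ is within λ of A, and all other responses are at most 2λ in absolute value. Theory S *isolates* the outlier if no other subject shares its cell.

Let $g'=f$ on $C_s$ and $g'=g$ elsewhere, and put $L_S=\int L_n(g')\,\pi_S(dg)$. Let $\rho_S$ be the predictive density at $Y_*$ under theory S, given the other subjects. The posterior probability of S is proportional to $w_SL_S\rho_S$.

The predictive law of $Y_*$ is $N(0,2)$ if S isolates the outlier. Otherwise it is normal, with mean at most 2λ in absolute value and variance between 1 and 3/2. Since $A\lambda=o(\sqrt n)$, at large special stages

$$\begin{aligned}|\log\rho_S+A^2/4|&\le\sqrt n&&\text{if }S\text{ isolates the outlier},\\ \log\rho_S&\le-A^2/3+\sqrt n&&\text{otherwise}.\end{aligned} \tag{7.1}$$

**Lemma 7.1.** *Almost surely, at all large special stages,*

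$$\sum_Sw_SL_S\rho_S\ge\exp\{-A^2/4-2\lambda^3\sqrt n\}.$$

*Proof.* Condition on the first $h_s$ bits of all the subjects. In either design, the later bits are independent and fair. Divide them into consecutive blocks of length $h_s/2$. The blocks isolate the outlier independently, each with probability

$$(1-n^{-1/2})^{n-1}\ge e^{-2\sqrt n}.$$

So one of the first $\lceil e^{3\sqrt n}\rceil$ blocks does so, except with probability at most $\exp(-e^{\sqrt n})$. These exceptional probabilities are summable.

Let S consist of such a block and the first $h_{s-1}$ bits. For large s, it has at most 2λ members, each below $e^{4\sqrt n}-1$. By (2.3), $w_S\ge c_0\exp(-8\gamma\lambda\sqrt n)$.

Theory S has $n_{s-1}\sqrt n\le\lambda\sqrt n$ cells. Off $C_s$, f is constant on each of them, and at most λ. By (3.2), each cell contributes a factor of at least $e^{-\lambda^2}$ to $L_S$. So $L_S\ge\exp(-\lambda^3\sqrt n)$. Combine these bounds with (7.1). □

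**Lemma 7.2.** *Almost surely, at all large stages,*

$$\sum_Sw_SL_S\le n\qquad\text{and}\qquad\sum_{S:\,2^{|S|}\ge\Gamma}w_SL_S\le e^{-\Gamma/60}.$$

*Proof.* The first sum has mean 1, and $\sum_s1/n_s<\infty$. This proves the first claim.

For the second, f vanishes off $C_1$, so $\Delta(g',f)\ge\Delta(g,0)-1/64$. Under $\pi_S$, $\Delta(g,0)$ is the average of $2^{|S|}$ independent variables in $[0,1]$, with mean $1-\sqrt{2/3}>0.18$. By Hoeffding's inequality, if $2^{|S|}\ge\Gamma$ then

$$\pi_S\{\Delta(g',f)<1/20\}\le e^{-\Gamma/50}.$$

Apply Lemma 3.1 with $\delta=1/20$ to the remaining g′. The second sum, multiplied by $1\{T_n>39/40\}$, has expectation at most $e^{-\Gamma/50}+e^{-n/1600}$. Also $P\{T_n\le39/40\}\le e^{-n/1600}$. Since $\Gamma=o(n)$, Markov's inequality and Borel–Cantelli finish the proof. □

*Proof of Theorem 2.3.* Let s tend to infinity through the special stages, and use (7.1) with the two lemmas. The theories that fail to isolate the outlier have total posterior mass at most

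$$n\exp\{-A^2/12+3\lambda^3\sqrt n\}\to0.$$

The theories with at least Γ cells have total posterior mass at most

$$\exp\{-\Gamma/60+3\lambda^3\sqrt n\}\to0.$$

In every other theory, the outlier is alone in a cell of measure greater than $1/\Gamma$. The height of that cell has posterior law $N(Y_*/2,1/2)$, so it exceeds $A/3$ with probability tending to 1. In that case,

$$\|g\|_2^2\ge A^2/(9\Gamma)=\lambda^2/9\to\infty.\qquad\square$$

## 8. Possible generalizations

Countability of the theories was only a notational convenience in Theorem 2.1. Let k range over any probability space, and let the cells be labelled by an integer-valued function jointly measurable in k and x. Sums over k become integrals. The t-large pieces in Lemma 4.1 can be numbered measurably, using a fixed enumeration of the pairs (cell label, layer). Nothing else changes. The theorem therefore covers single random trees with continuously distributed splits, and random finite Voronoi tessellations. The prior must still be fixed in advance, with independent standard normal heights.

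Two questions are not settled here. For selection among fair bits with i.i.d. subjects, Theorems 2.1 and 2.3 place the critical exponent for $L_2$ consistency between 4 and $2+\sqrt6$; we do not know its value. And Lemma 4.1 depends on adding exchangeable subjects, so Theorem 2.1 has not been proved for the balanced design.
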